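# Order-Tight Error Bounds for the Constant-Stepsize Subgradient Method with Consensus Iterations on Fixed Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the projected subgradient method with a constant stepsize and a fixed number of consensus iterations, applied to convex functions with bounded subgradients. For every stochastic mixing matrix with a unique stationary distribution, we determine the worst-case asymptotic error of the worst agent up to absolute constants. It is the product of the stepsize, the squared subgradient bound, and Seneta's condition number of the matrix. The error refers to the objective weighted by the stationary distribution, evaluated at the agents' own iterates, in the sense of a lower limit or a time average. The matrix may be nonsymmetric or periodic, so the agents need not reach consensus. For symmetric weights of either sign with a spectral gap, we also give a closed-form bound. For an even number of agents and an odd number of consensus iterations, it is exact over that class throughout the parameter range of the original 2008 analysis.**

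## I. INTRODUCTION

In estimation, resource allocation, and coordination tasks, a group of agents must often minimize a sum of convex functions, each known to one agent only. A simple approach is to let every agent take a subgradient step and then average the result with its neighbors a few times. Johansson, Keviczky, Johansson, and Johansson [1] proved that this scheme brings every agent close to the optimal value, provided that the weights are symmetric and the averaging is repeated sufficiently often.

Later work on methods of this type [2]–[7] has relaxed these conditions and sharpened the estimates. The usual argument shows that the agents are close to each other at each time and then analyzes their mean. The resulting bounds are therefore tied to the speed of consensus, typically through a spectral gap.

We show that the accuracy is governed by a different quantity, a condition number $\kappa$ from the perturbation theory of Markov chains. For a constant stepsize, Theorem 1 gives upper and lower bounds proportional to $\kappa$ for *each* stochastic mixing matrix with a unique stationary distribution. The constants are absolute, and any closed convex feasible set is allowed. The key observation is that the agents only need to agree *up to a shift in time*. Theorem 2 treats the symmetric, possibly signed, weights of [1] and improves both convergence theorems of that paper.

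Section II states the problem and reviews earlier results. Section III contains three lemmas, from which the theorems are derived in Section IV. Section V evaluates the bounds on examples, and Section VI lists open questions.

## II. PROBLEM FORMULATION

The problem of interest is

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=\sum_{i=1}^N f^i(x),\tag{1}$$

where $N\ge2$, each $f^i:\mathbb R^M\to\mathbb R$ is convex, and $\mathcal X$ is nonempty, closed, and convex. Given a weight matrix $W$ and a number $\varphi\ge1$ of consensus iterations, we call $P=W^\varphi$ the mixing matrix. The method of [1] with stepsize $\alpha>0$ is

$$u_k^i=x_k^i-\alpha g_k^i,\qquad v_k^i=\sum_jP_{ij}u_k^j,\qquad x_{k+1}^i=\mathcal P_{\mathcal X}[v_k^i],\tag{2}$$

where $g_k^i\in\partial f^i(x_k^i)$ and $\mathcal P_{\mathcal X}$ is the Euclidean projection. A *run* is any sequence satisfying (2) with all $x_0^i\in\mathcal X$. The choice of subgradients is arbitrary.

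### A. Preliminaries

*Assumption 1 (Bounded Subgradients):* $\|g\|\le C$ for all $g\in\partial f^i(x)$, $x\in\mathcal X$, and $i$.

In particular, each $f^i$ is $C$-Lipschitz on $\mathcal X$. For the weights we use one of two assumptions. The second is the one made in [1].

*Assumption 2 (Stochastic Weights):* $W$ is nonnegative, $W\mathbf 1=\mathbf 1$, and $P$ has a unique stationary distribution $\pi$.

*Assumption 3 (Symmetric Weights):* $W=W^\intercal$, $W\mathbf 1=\mathbf 1$, and $\|W-\mathbf 1\mathbf 1^\intercal/N\|\le\gamma$ with $0<\gamma<1$. In this case we set $\pi=\mathbf 1/N$.

Assumption 2 allows directed links, periodicity, and agents with $\pi_i=0$. Unbalanced weights are known to steer methods like (2) toward a weighted objective [8], so we define

$$F=\sum_j\pi_jf^j,\qquad F^\star=\inf_{\mathcal X}F,\qquad f^\star=\inf_{\mathcal X}f.$$

If the columns of $W$ sum to one, then $F=f/N$.

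Let $J=\mathbf 1\pi^\intercal$. Under either assumption, the powers of $P$ are bounded, and the group inverse $Z=(I-P+J)^{-1}-J$ of $I-P$ exists and satisfies

$$Z(I-P)=(I-P)Z=I-J,\qquad Z\mathbf 1=0,\qquad\pi^\intercal Z=0.\tag{3}$$

Matrices act on arrays $q=(q^1,\dots,q^N)$ of scalars or vectors through the agent index. We write $\langle q,q'\rangle_\pi=\sum_j\pi_j(q^j)^\intercal q'^j$, with associated seminorm $\|q\|_\pi$, and

$$\operatorname{sd}(q)^2=\|q-Jq\|_\pi^2=\sum_{j<l}\pi_j\pi_l\|q^j-q^l\|^2.\tag{4}$$

For scalar arrays, $\operatorname{osc}(q)=\max_jq^j-\min_jq^j$.

### B. Subgradient Methods

For $\mathcal X=\mathbb R^M$, Theorem 1 of [1] states that

$$\liminf_{k\to\infty}f(x_k^i)\le f^\star+\frac{\alpha NC^2}2+3NC\beta\quad\text{if}\quad\gamma^\varphi\le\frac{\beta}{4NM(\beta+\alpha C)},\tag{5}$$

under Assumptions 1 and 3 and for initial points within $\beta$ of their mean. Its Theorem 2 covers constraints, with an extra assumption and a larger bound.

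The closest later results concern variants of (2). For doubly stochastic weights with second singular value $\sigma_2<1$, Duchi, Agarwal, and Wainwright [4] bound the error of the running averages in distributed dual averaging by $O\big(\log(K\sqrt N)/\sqrt{K(1-\sigma_2)}\big)$ after $K$ steps. For Laplacian weights they also show that $\Omega(1/(1-\sigma_2))$ steps are needed at a fixed accuracy. Spectral bounds for subgradient iterations are surveyed in [5], and [6] gives an example in which the dependence on the gap persists. Last-iterate bounds for symmetric weights, with constants depending on $N$ and the gap, appear in [7]. Colla and Hendrickx [9], [10] compute finite-horizon worst-case bounds numerically. For smooth problems, [11] uses the whole spectrum, and [12] studies the fixed points of the iteration. None of these gives matching bounds for every weight matrix.

Methods with dual variables and several local steps need only $O(1/\epsilon)$ communication rounds for accuracy $\epsilon$ [13], [14]. Our results concern iteration (2) and do not improve that complexity.

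### C. Consensus Algorithms

For a matrix $A$ with equal row sums, the ergodicity coefficient is

$$\tau(A)=\tfrac12\max_{i,l}\sum_j|A_{ij}-A_{lj}|.$$

It is a seminorm with $\tau(J)=0$, and it has the following standard properties:

1) $\tau(AQ)\le\tau(A)$ if $Q$ is stochastic.
2) $\operatorname{osc}(Aq)\le\tau(A)\operatorname{osc}(q)$, and $\operatorname{osc}(A\chi)=\tau(A)$ for some $\chi\in\{0,1\}^N$.
3) If $A$ is stochastic, then $\sum_j\min\{A_{ij},A_{lj}\}\ge1-\tau(A)$ for all $i,l$.

*Definition 1:* The condition number of $P$ is $\kappa=\kappa(P)=\tau(Z)$.

Seneta [15] introduced $\kappa$ to measure the sensitivity of $\pi$; see also [16]. The link between $Z$ and averaged powers of $P$ is classical [17], and we need one direction of it. Under Assumption 2, let $A_t=\frac1t\sum_{s=0}^{t-1}P^s$. By (3), $A_t-J=Z(I-P^t)/t$, so property 1) gives

$$\tau(A_t)\le2\kappa/t.\tag{6}$$

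Taking $t=1$ shows that $\kappa\ge1/2$.

If $P$ is doubly stochastic with $\sigma_2<1$, then $Z=\sum_{s\ge0}(P^s-J)$, and hence

$$\kappa\le\sum_{s\ge0}\min\{1,\sqrt N\sigma_2^s\}\le\frac{2+\frac12\ln N}{1-\sigma_2}.\tag{7}$$

Section V shows that $\kappa$ can be far smaller than this.

## III. PROPERTIES OF THE SUBGRADIENT–CONSENSUS ITERATION

Replacing $f^j(x)$ by $f^j(\alpha Cx)/(\alpha C^2)$ and $\mathcal X$ by $\mathcal X/(\alpha C)$ turns a run into one with unit stepsize and unit subgradient bound. This reversible change divides distances by $\alpha C$ and errors by $\alpha C^2$. **In this section and in the proofs of the two theorems, we take $\alpha=C=1$.**

Fix a horizon $K\ge1$ and a point $y\in\mathcal X$, and define

$$r_k^2=\sum_j\pi_j\|x_k^j-y\|^2,\qquad D_k=\operatorname{sd}(u_k)^2-\operatorname{sd}(v_k)^2,\qquad\bar D=\frac1K\sum_{k=0}^{K-1}D_k.$$

The first lemma is the usual subgradient estimate, except that we keep the variance $D_k$ removed by averaging.

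*Lemma 1:* Under Assumption 1 and either Assumption 2 or 3,

$$\frac1K\sum_{k=0}^{K-1}\sum_j\pi_jf^j(x_k^j)\le F(y)+\frac12-\frac{\bar D}2+\frac{r_0^2-r_K^2}{2K}.$$

*Proof:* The projection is nonexpansive and $Jv_k=Ju_k$. Hence

$$r_{k+1}^2\le\|v_k-y\|_\pi^2=\|u_k-y\|_\pi^2-D_k\le r_k^2-2\sum_j\pi_j\big(f^j(x_k^j)-f^j(y)\big)+1-D_k,$$

where the last step is the subgradient inequality. Now sum over $k$. ■

Next we compare trajectories up to a time shift. Write $\tilde x_k=x_{k\bmod K}$ for $k\in\mathbb Z$, define $\tilde u_k$ and $\tilde v_k$ likewise, and set

$$\rho(i,j)=\min_{s\in\mathbb Z}\frac1K\sum_{k=0}^{K-1}\|\tilde x_k^i-\tilde x_{k-s}^j\|.$$

Cyclic shifts can be inverted and composed, so $\rho$ is symmetric and satisfies the triangle inequality.

*Lemma 2:* Under Assumptions 1 and 2,

$$\sum_{i,l}\pi_i\pi_l\,\rho(i,l)\le3\sqrt{3\kappa\bar D}+9\kappa L,\qquad L=2+\frac{r_0+r_K}K.$$

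*Proof:* The point $(Px_k)^i$ lies in $\mathcal X$ and is within distance one of $v_k^i$. Therefore

$$\|x_{k+1}^i-v_k^i\|\le1,\qquad\|x_{k+1}^i-(Px_k)^i\|\le1.\tag{8}$$

For $0\le k<K$ and any $i,j$,

$$x_k^j-\tilde x_{k+1}^i=(u_k^j-v_k^i)+\big[g_k^j+(v_k^i-x_{k+1}^i)+(x_{k+1}^i-\tilde x_{k+1}^i)\big].\tag{9}$$

The last difference is zero unless $k=K-1$, when it equals $x_K^i-x_0^i$.

Let $I_0,I_1,\dots$ be a Markov chain with transition matrix $P$ and initial distribution $\pi$. Let $k$ be uniform on $\{0,\dots,K-1\}$ and independent of the chain. Applying (9) along the chain, backward in time, gives

$$\tilde x_{k-s}^{I_s}-\tilde x_k^{I_0}=\sum_{n=1}^s(U_n+V_n),\qquad U_n=\tilde u_{k-n}^{I_n}-\tilde v_{k-n}^{I_{n-1}},$$

where $V_n$ is the corresponding bracket in (9). By (8) and stationarity, $\mathbb E\|V_n\|\le L$.

Since $v=Pu$, the vector $U_n$ has mean zero given $k,I_0,\dots,I_{n-1}$. The $U_n$ are thus orthogonal in $L^2$. Moreover, $\sum_{i,j}\pi_iP_{ij}\|u_k^j-v_k^i\|^2=D_k$, so $\mathbb E\|U_n\|^2=\bar D$. As $k$ is independent of $(I_0,I_s)$, it follows that

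$$\sum_{i,j}\pi_i[P^s]_{ij}\,\rho(i,j)\le\mathbb E\|\tilde x_{k-s}^{I_s}-\tilde x_k^{I_0}\|\le\sqrt{s\bar D}+sL.\tag{10}$$

Let $t=\lceil6\kappa\rceil$ and $A=A_t$. Then $\tau(A)\le1/3$ by (6), and the mean of $0,\dots,t-1$ is at most $3\kappa$. Put $\rho_i=\sum_jA_{ij}\rho(i,j)$. Averaging (10) over $s<t$ and using concavity of the square root gives

$$\sum_i\pi_i\rho_i\le\sqrt{3\kappa\bar D}+3\kappa L.$$

Finally, property 3) and the triangle inequality yield

$$\tfrac23\rho(i,l)\le\sum_j\min\{A_{ij},A_{lj}\}\big(\rho(i,j)+\rho(l,j)\big)\le\rho_i+\rho_l.$$

Multiply by $\frac32\pi_i\pi_l$ and sum over $i$ and $l$. ■

Comparing an iterate with a delayed one along a Markov chain is familiar from incremental methods [18], [19], where periodic chains can be treated through the Poisson equation [20]. Those methods move a single iterate. In (2), different iterates are averaged. This produces the term $\sqrt{s\bar D}$, which the term $-\bar D/2$ in Lemma 1 will absorb.

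The last lemma turns an equilibrium of the iteration for linear objectives into a hard problem. Each function receives a piece that its owner never uses but that penalizes the positions of the other agents.

*Lemma 3:* Let Assumption 2 or 3 hold. Suppose $p,g\in\mathbb R^N$ and $m\ge0$ satisfy

$$\pi^\intercal p=0,\qquad p=P(p-g),\qquad m^2+(g^j)^2\le1\quad\text{for all }j,$$

and define

$$S_i=\frac{m^2}2+\langle g,p\rangle_\pi+\sum_j\pi_j|p^i-p^j|.$$

For every $\varepsilon>0$, there are a problem with $\mathcal X=\mathbb R^4$, $C=1$, and $F^\star$ attained, and a run with $\alpha=1$ from a common initial point, such that $F(x_k^i)-F^\star\ge S_i-\varepsilon$ for all $i$ and all $k\ge0$.

*Proof:* The hypotheses imply $\pi^\intercal g=0$ and $p=(I-P)Zp$. The sums $\sum_{n=s}^{s'}P^np$, $0\le s\le s'$, therefore telescope, and all their entries are bounded in absolute value by some $B>0$. In particular, $|p^j|\le B$. Fix $\eta>0$ and an integer $t\ge3B/\eta^2$, and let $\delta=B/t$. Then $3\delta\le\eta^2$ and $\delta\le B$.

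*The trajectory.* Let $\omega_k=\min\{k/t,1\}$, and define $a_k\in\mathbb R^N$ by $a_0=0$ and $a_{k+1}=P(a_k-\omega_kg)$. Since $a_{k+1}-\omega_kp=P(a_k-\omega_kp)$, induction gives

$$a_k-\omega_kp=-\frac1t\sum_{n=0}^{\min\{k,t\}-1}P^{k-1-n}p.$$

Consequently,

$$|a_k^j-\omega_kp^j|\le\delta,\qquad|a_{k+1}^j-a_k^j|\le3\delta\le\eta^2.\tag{11}$$

Let $z_k=0$ for $k\ge2t$, and $z_k=z_{k+1}+(2-\omega_k)\eta$ for $k<2t$. Then $\eta z_k\ge t\eta^2\ge3B$ for $k\le t$. The intended run is

$$x_k^j=\big(a_k^j,\ (-1)^km/2,\ 0,\ z_k\big),$$

and its initial point does not depend on $j$.

Set $w_k^j=g^ja_k^j-\eta z_k$. By (11), $w_0^j\le w_1^j\le\dots\le w_{2t}^j$. For $k\ge2t$ we have $w_k^j-w_t^j\ge3B-2\delta\ge0$. Also, $w_t^j\le B+\delta-3B\le0$.

*The functions.* With $[z]_+=\max\{z,0\}$, define $f^j=\max\{h^j,\ell^j\}$, where

$$\begin{aligned}h^j(a,b,c,z)&=g^ja+m|b|+\eta[z]_++\frac1t\sum_{n=1}^t[w_n^j-g^ja+\eta z]_+,\\ \ell^j(a,b,c,z)&=g^jp^j+\frac{m^2}2-2\delta+|a-p^j|+\eta c.\end{aligned}$$

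Both functions are convex and $\sqrt{1+4\eta^2}$-Lipschitz. Because $\pi^\intercal g=0$,

$$F\ge\sum_j\pi_jh^j\ge m|b|+\eta[z]_+\ge0.\tag{12}$$

Each $f^j$ vanishes at $(0,0,c,0)$ when $c$ is sufficiently negative. Thus $F^\star=0$, and it is attained.

*Verification of (2).* At $x_k^j$ we have

$$h^j-\ell^j\ge\eta z_k+2\delta-2|a_k^j-p^j|\ge0.$$

For $k\ge t$, the last inequality follows from (11). For $k<t$, it follows from $|a_k^j-p^j|\le B+\delta$ and $\eta z_k\ge3B$. Every subgradient of $h^j$ at $x_k^j$ is therefore a subgradient of $f^j$.

At this point, the $n$-th term of the sum in $h^j$ has argument $w_n^j-w_k^j$. This is nonnegative for the $t(1-\omega_k)$ indices $n>k$ and nonpositive for the others. Hence

$$\big(\omega_kg^j,\ (-1)^km,\ 0,\ z_k-z_{k+1}\big)\in\partial f^j(x_k^j),$$

and with these subgradients (2) maps $x_k$ to $x_{k+1}$.

*The error.* For $k\ge t$, (11) gives $F(x_k^i)\ge\sum_j\pi_j\ell^j(x_k^i)\ge S_i-3\delta$. For $k<t$, (12) gives $F(x_k^i)\ge m^2/2+3B\ge S_i$. After rescaling to $C=1$, the error of agent $i$ is always at least $(S_i-\eta^2)/(1+4\eta^2)$. It remains to take $\eta$ small. ■

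## IV. CONVERGENCE ANALYSIS

We first give the bounds for each individual stochastic matrix, and then return to the class of weights used in [1].

### A. Stochastic Weights

*Theorem 1:* Let Assumption 2 hold, and let $\kappa=\kappa(W^\varphi)$.

a) Under Assumption 1 and if $F^\star>-\infty$, every run of (2) satisfies, for all $i$,

$$\liminf_{k\to\infty}F(x_k^i)\le\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}F(x_k^i)\le F^\star+54\,\kappa\alpha C^2.\tag{13}$$

If all $x_0^j$ are within distance $R$ of one minimizer of $F$ over $\mathcal X$, then for all $i$ and $K\ge1$,

$$\frac1K\sum_{k=0}^{K-1}F(x_k^i)\le F^\star+54\,\kappa\alpha C^2+\frac{3(R+12\kappa\alpha C)^2}{4\alpha K}.\tag{14}$$

b) For all $\alpha,C>0$, there are a problem on $\mathcal X=\mathbb R^4$ satisfying Assumption 1 with $F^\star$ attained, a run from a common initial point, and an agent $i$ such that

$$F(x_k^i)\ge F^\star+\tfrac15\,\kappa\alpha C^2\quad\text{for all }k\ge0.$$

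*Proof:* a) Fix $y\in\mathcal X$, and let $R=\max_j\|x_0^j-y\|$ and $\Delta=F(y)-F^\star$. Define

$$E_k^i=F(x_k^i)-F^\star\ge0,\qquad\Phi=\frac1K\sum_{k=0}^{K-1}E_k.$$

We first bound $\pi^\intercal\Phi$. A cyclic shift does not change a time average, and $f^l$ is 1-Lipschitz on $\mathcal X$. Thus

$$\frac1K\sum_{k=0}^{K-1}f^l(x_k^i)\le\frac1K\sum_{k=0}^{K-1}f^l(x_k^l)+\rho(i,l).$$

Multiplying by $\pi_i\pi_l$, summing, and applying Lemmas 1 and 2, we obtain

$$\pi^\intercal\Phi\le\Delta+\frac12+18\kappa+\Big(3\sqrt{3\kappa\bar D}-\frac{\bar D}2\Big)+\frac{r_0^2+18\kappa r_0+(18\kappa r_K-r_K^2)}{2K}.$$

The two expressions in parentheses are at most $27\kappa/2$ and $81\kappa^2$, respectively. Since $r_0\le R$,

$$\pi^\intercal\Phi\le\Delta+\frac12+\frac{63}2\kappa+\frac{(R+9\kappa)^2}{2K}.\tag{15}$$

We now pass to the individual agents. By (8), the Lipschitz property, and convexity of $F$, we have $E_{k+1}\le PE_k+\mathbf 1$ entrywise. Summing over $k\le K-2$ and using $E_{K-1}\ge0$ and $E_0\le(R+\Delta)\mathbf 1$ gives

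$$\Phi\le P\Phi+\Big(1+\frac{R+\Delta}K\Big)\mathbf 1.$$

Iterate this inequality $s$ times and average over $0\le s<t=\lceil6\kappa\rceil$. With $A=A_t$, the result is

$$\Phi\le A\Phi+3\kappa\Big(1+\frac{R+\Delta}K\Big)\mathbf 1.$$

We have $\pi^\intercal A\Phi=\pi^\intercal\Phi$. Also, $\operatorname{osc}(A\Phi)\le\frac13\max_j\Phi^j$, by property 2), (6), and $\Phi\ge0$. Every entry of $A\Phi$ is therefore at most $\pi^\intercal\Phi+\frac13\max_j\Phi^j$. Rearranging and inserting (15) yields

$$\max_i\Phi^i\le\frac32\Big(1+\frac{3\kappa}K\Big)\Delta+\frac34+\frac{207}4\kappa+\frac{3\big[(R+9\kappa)^2+6\kappa R\big]}{4K}.$$

Here $\frac34+\frac{207}4\kappa\le54\kappa$ because $\kappa\ge1/2$, and the square bracket is at most $(R+12\kappa)^2$. Taking $y$ to be the minimizer proves (14). Letting $K\to\infty$ and then $\Delta\to0$ proves (13).

b) By property 2), there is a $\chi\in\{0,1\}^N$ with $\operatorname{osc}(Z\chi)=\kappa$. Let $\theta=3/5$ and $m=4/5$, and put

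$$u=\theta Z\chi,\qquad g=-\theta(I-J)\chi,\qquad p=u+g.$$

By (3), $Pu=u+g$. Hence $p=P(p-g)$ and $\pi^\intercal p=0$. Since $|g^j|\le\theta$, Lemma 3 applies.

With $\bar\chi=\pi^\intercal\chi$, we have $\sum_j\pi_j|g^j|=2\theta\bar\chi(1-\bar\chi)\le\theta/2$. As $\pi^\intercal g=0$,

$$\langle g,p\rangle_\pi\ge\langle g,u\rangle_\pi\ge-\frac\theta2\cdot\frac{\operatorname{osc}(u)}2=-\frac{\theta^2\kappa}4.$$

Moreover, $\operatorname{osc}(p)\ge\theta\kappa-\theta$. By the triangle inequality, either a maximizer or a minimizer $i$ of $p^i$ satisfies $\sum_j\pi_j|p^i-p^j|\ge\operatorname{osc}(p)/2$. For this agent,

$$S_i\ge\frac{m^2}2-\frac{\theta^2\kappa}4+\frac{\theta(\kappa-1)}2=\frac{2+21\kappa}{100}>\frac\kappa5.$$

Lemma 3 with a small $\varepsilon$ completes the proof. ■

*Remark 1:* For irreducible doubly stochastic $P$, the worst-case value of $\max_i\liminf_kf(x_k^i)-f^\star$ thus lies between $\kappa\alpha NC^2/5$ and $54\kappa\alpha NC^2$. The objective in (13) and (14) is evaluated at the iterates themselves. By convexity, the same upper bounds hold at their running averages.

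The final question in [1] is whether accuracy is better obtained from smaller steps or from more consensus iterations. To answer it, fix $C,R>0$. Let $K_\varphi(\epsilon)$ be the least $K$ for which some constant stepsize guarantees $\min_{k<K}F(x_k^i)-F^\star\le\epsilon CR$ for all $i$. The guarantee must hold for all problems satisfying Assumption 1 and all runs from a common point within distance $R$ of a minimizer.

*Corollary 1:* Under Assumption 2, for all $\epsilon>0$ below a threshold depending on $W^\varphi$,

$$\frac{\kappa(W^\varphi)}{20\epsilon^2}\le K_\varphi(\epsilon)\le\Big\lceil\frac{216\,\kappa(W^\varphi)}{\epsilon^2}\Big\rceil.$$

Furthermore, $\kappa(W)\le\varphi\,\kappa(W^\varphi)$.

*Proof:* For $\epsilon\le1$, the upper bound follows from (14) with $\alpha=\epsilon R/(108\kappa C)$.

For the lower bound, let $\epsilon\le1/2$ and suppose that $\alpha$ and $K$ provide the guarantee. We test it on three problems.

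First, take $f^j(x)=C|x|$ and $x_0=\min\{R,\alpha C/2\}$. The iterates alternate between $x_0$ and $x_0-\alpha C$, so the error is always at least $Cx_0$. This forces $\alpha C\le2\epsilon R$.

Second, the run in Theorem 1b) starts within distance $\alpha CR_0$ of a minimizer, where $R_0$ depends only on $W^\varphi$. It is admissible once $2\epsilon R_0\le1$, and it then forces $\alpha C\le5\epsilon R/\kappa$.

Third, take $f^j(x)=2\epsilon C|x|$ and $x_0=R$. The iterates must reach $R/2$, so $K\ge R/(4\epsilon\alpha C)\ge\kappa/(20\epsilon^2)$.

Finally, $\pi$ is also the unique stationary distribution of $W$. By (3), the group inverse of $I-W$ is $Z(I+W+\dots+W^{\varphi-1})$, and property 1) gives the last claim. ■

*Remark 2:* The number of communication rounds is $\varphi K_\varphi(\epsilon)$. As $\epsilon\to0$, no fixed $\varphi$ satisfying Assumption 2 improves on $\varphi=1$ by more than an absolute factor.

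### B. Symmetric Weights

Assumption 3 permits negative weights, so it needs a separate argument. Put

$$\lambda=\gamma^\varphi,\qquad\mu=\frac{\lambda^2}{1-\lambda^2},\qquad\nu=\frac{\lambda}{1-\lambda^2}=\sqrt{\mu(1+\mu)},$$

$$\Gamma=\begin{cases}\frac12+\frac12(N-1)\mu,&(N-2)\lambda^2\le1,\\[2pt]\nu\sqrt{N-1}+\frac32\mu,&(N-2)\lambda^2>1.\end{cases}$$

*Theorem 2:* a) Under Assumptions 1 and 3, for every $\varphi\ge1$, every run, and every $i$,

$$\liminf_{k\to\infty}f(x_k^i)\le\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}f(x_k^i)\le f^\star+\Gamma\alpha NC^2.$$

This includes the case $f^\star=-\infty$.

b) Let $N$ be even and $\varphi$ odd. If $(N-2)\lambda^2\le1$, no constant smaller than $\Gamma$ bounds the lower limit for all $W$ satisfying Assumption 3. If $(N-2)\lambda^2>1$, no constant smaller than $\nu\sqrt{N-2}$ does. Both statements hold already for $\mathcal X=\mathbb R^4$ and a common initial point.

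*Proof:* We will use the following identity, which is checked by expanding both sides:

$$\|p+\mu g\|_\pi^2=(1+\mu)\|p\|_\pi^2-\mu\|p-g\|_\pi^2+\nu^2\|g\|_\pi^2.\tag{16}$$

a) Fix $i$ and let $d(q)=\frac1N\sum_j\|q^i-q^j\|$. Keeping only the pairs that contain $i$ in (4) and applying the Cauchy–Schwarz inequality gives $d(q)\le\sqrt{N-1}\operatorname{sd}(q)$. By (4), nonexpansiveness, and Assumption 3,

$$\operatorname{sd}(x_{k+1})\le\operatorname{sd}(v_k)\le\lambda\operatorname{sd}(u_k).\tag{17}$$

It follows that $D_k\ge\operatorname{sd}(v_k)^2/\mu\ge d(x_{k+1})^2/((N-1)\mu)$.

Let $\bar d=\frac1K\sum_{k=1}^Kd(x_k)$. Since $F(x_k^i)\le\frac1N\sum_jf^j(x_k^j)+d(x_k)$, Lemma 1 and Jensen's inequality give

$$\frac1K\sum_{k=0}^{K-1}F(x_k^i)\le F(y)+\frac12+\Psi(\bar d)+\frac{r_0^2+2d(x_0)}{2K},\qquad\Psi(s)=s-\frac{s^2}{2(N-1)\mu}.$$

We always have $\Psi\le(N-1)\mu/2$, which gives the first value of $\Gamma$.

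For the second value, apply (16) to the centered arrays of $x_k$ and $g_k$. By (17), $(1+\mu)\lambda^2=\mu$, and $\operatorname{sd}(g_k)\le1$,

$$\operatorname{sd}(x_k+\mu g_k)^2\le\mu\big(\operatorname{sd}(u_{k-1})^2-\operatorname{sd}(u_k)^2\big)+\nu^2,\qquad k\ge1.$$

Also, $d(x_k)\le\sqrt{N-1}\operatorname{sd}(x_k+\mu g_k)+2\mu$. Telescoping and the Cauchy–Schwarz inequality give $\limsup_K\bar d\le Y+2\mu$, where $Y=\nu\sqrt{N-1}$.

If $(N-2)\lambda^2>1$, then $Y\le(N-1)\mu$, so $\Psi$ is increasing on $[0,Y]$. Since $\Psi'\le1$ on $[0,\infty)$,

$$\frac12+\limsup_K\Psi(\bar d)\le\frac12+\Psi(Y)+2\mu=Y+\frac32\mu.$$

In both cases, take the infimum over $y\in\mathcal X$ and recall that $f=NF$.

b) Suppose $p$ and $g$ have mean zero and $\|p\|_\pi=\lambda\|p-g\|_\pi$. Let $H$ be the Householder reflection that maps $\lambda(p-g)$ to $p$, or the identity if these vectors coincide. Then $H\mathbf 1=\mathbf 1$, and $W=J+\gamma H(I-J)$ satisfies Assumption 3. For odd $\varphi$ we have $P=J+\lambda H(I-J)$, so $p=P(p-g)$. By Lemma 3, it suffices to find such $p$ and $g$ with the required value of $S_1$.

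Let $\xi=(N-1,-1,\dots,-1)$. Then $\|\xi\|_\pi^2=N-1$, and $\langle\xi,q\rangle_\pi=q^1$ whenever $q$ has mean zero. For $\theta\in[0,1]$, let $g$ have $N/2$ entries equal to $\theta$ and $N/2$ equal to $-\theta$, with $g^1=-\theta$. Set $m^2=1-\theta^2$.

If $(N-2)\lambda^2\le1$, then $(N-1)\mu\le1+2\mu$. We can therefore choose $\theta\in[0,1]$ with $\theta^2+2\mu\theta=(N-1)\mu$. For $p=\mu\xi$ we get $\|p-g\|_\pi^2=(N-1)\mu(1+\mu)=\|p\|_\pi^2/\lambda^2$, and

$$S_1=\frac{1-\theta^2}2-\mu\theta+(N-1)\mu=\Gamma.$$

If $(N-2)\lambda^2>1$, choose $\theta=1$. Then $\|g+\xi\|_\pi^2=N-2$ and $\langle g+\xi,g\rangle_\pi=0$. For $p=-\mu g+\nu(g+\xi)/\sqrt{N-2}$, identity (16) gives $\|p\|_\pi=\lambda\|p-g\|_\pi$. Since $\frac1N\sum_j|p^1-p^j|\ge p^1=\langle\xi,p\rangle_\pi$, we obtain

$$S_1\ge\langle g+\xi,p\rangle_\pi=\nu\sqrt{N-2}.\qquad\blacksquare$$

*Remark 3:* The condition in (5) forces $\lambda<1/(4NM)$ and $\beta\ge4NM\lambda\alpha C$. It thus falls within the first case of Theorem 2. In units of $\alpha NC^2$, the network term in (5) is at least $12NM\lambda$, whereas ours is $(N-1)\lambda^2/(2-2\lambda^2)$. Ours is quadratic in $\lambda$, is independent of $M$, and covers constraints without further assumptions. In the second case, the upper and lower bounds differ by a factor of at most $1+2/\sqrt{N-2}$.

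## V. NUMERICAL EXAMPLES

All values below are obtained by evaluating the formulas above.

*The rendezvous network of [1].* Here $N=3$, $M=2$, and $\gamma=3/4$. Bound (5) requires $\varphi\ge12$. The guaranteed errors for a constant stepsize, in units of $\alpha NC^2$, are as follows.

| $\varphi$ | Bound (5), best $\beta$ | Theorem 2 |
|---|---|---|
| 1 | not applicable | 1.786 |
| 2 | not applicable | 0.963 |
| 12 | 10.01 | 0.501 |

*Directed ring.* Let $\varphi=1$, and let each agent give weight $1/2$ to itself and to its successor. By (3), the difference of two rows of $Z$ that are $s$ positions apart is twice the centered indicator vector of an arc of length $s$. Hence $\kappa=\max_s2s(N-s)/N\le N/2$. In contrast, $\sigma_2=\cos(\pi/N)$, so $1/(1-\sigma_2)\ge2N^2/\pi^2$. A bound proportional to the inverse spectral gap overestimates the error by a factor of order $N$.

*Expanders.* Let $\varphi=1$, and let $W$ be symmetric and stochastic. For $t=\lfloor2\kappa\rfloor+1$, (6) shows that any two rows of $A_t$ overlap. The graph diameter is therefore at most $4\kappa$. If the degrees and $1/(1-\sigma_2)$ are bounded, this and (7) give $\kappa=\Theta(\log N)$. By Theorem 1b), the logarithm cannot be removed from a bound that holds for every agent.

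*Two agents.* Let $W$ have diagonal entries $\delta\in(0,1/2)$ and off-diagonal entries $1-\delta$. Then $\kappa(W)=1/(2-2\delta)<1$, while $\kappa(W^2)=1/(4\delta(1-\delta))$. Thus the worst-case error with two consensus iterations can exceed that with one by an arbitrary factor, even for weights allowed in [1].

## VI. CONCLUSIONS AND FUTURE WORK

For bounded subgradients and a constant stepsize, the worst-case asymptotic error of (2) has order $\kappa\alpha C^2$ for every stochastic mixing matrix with a unique stationary distribution. The proof replaces consensus by agreement up to a time shift, which is why it covers periodic and nonsymmetric weights. For the symmetric weights of [1], we obtained a closed-form bound that is exact over the class when $N$ is even, $\varphi$ is odd, and $(N-2)\gamma^{2\varphi}\le1$.

The constants $1/5$ and $54$ have not been optimized, and the exact constant in Theorem 2 remains open in the other cases. We make no claim about the last iterate. It would also be of interest to extend the characterization to varying stepsizes and to find the analogue of $\kappa$ for time-varying weights.

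## REFERENCES

[1] B. Johansson, T. Keviczky, M. Johansson, and K. H. Johansson, "Subgradient methods and consensus algorithms for solving convex optimization problems," in *IEEE CDC*, 2008.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[3] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, pp. 516–545, 2010.

[4] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, vol. 57, no. 3, pp. 592–606, 2012.

[5] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, no. 5, pp. 953–976, 2018.

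[6] A. Olshevsky, "Asymptotic network independence and step-size for a distributed subgradient method," arXiv:2003.06739, 2020.

[7] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[8] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993, 2021.

[9] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," arXiv:2203.05963, 2022.

[10] S. Colla and J. M. Hendrickx, "Exploiting agent symmetries for performance analysis of distributed optimization methods," arXiv:2403.11724, 2024.

[11] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[12] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

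[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *NeurIPS*, 2018.

[14] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, pp. 237–284, 2020.

[15] E. Seneta, "Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite Markov chains," in *Numerical Solution of Markov Chains*, W. J. Stewart, Ed. Marcel Dekker, 1991.

[16] S. J. Kirkland, M. Neumann, and N.-S. Sze, "On optimal condition numbers for Markov chains," *Numer. Math.*, vol. 110, pp. 521–537, 2008.

[17] D. Aldous, L. Lovász, and P. Winkler, "Mixing times for uniformly ergodic Markov chains," *Stochastic Process. Appl.*, vol. 71, pp. 165–185, 1997.

[18] B. Johansson, M. Rabi, and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, vol. 20, no. 3, pp. 1157–1170, 2009.

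[19] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, no. 4, pp. 1549–1578, 2012.

[20] Y. A. Biyikoglu and R. Srikant, "Non-ergodic Markovian mirror descent with unbounded noise," arXiv:2610.34433, 2026.
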